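\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\alg}{\textnormal{SpreadBNSL}}
\newcommand{\shrink}{\textnormal{\textsc{Shrink}}}
\newcommand{\select}{\textnormal{\textsc{Select}}}

\title{The Optimal Sample Complexity of Active Structure Learning\\ of Bayesian Networks in an Observational Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
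We consider the task of finding a Bayesian network structure with in-degree at most $k$ and an $\epsilon$-optimal score, when each sample reveals only $k+1$ adaptively chosen variables out of $d$. Ben-David and Sabato showed that on \emph{stable} distributions, active sampling can save a factor of $\widetilde\Omega(d^3)$ over uniform sampling. We give an algorithm with a smaller sample complexity on the entire stable class. For every fixed $k\ge2$ and alphabet size at least four, we prove a lower bound that matches it up to a constant factor, jointly in the dimension, the accuracy, the confidence, the stability margin and the (positive) number of unstable variables. The upper bound follows from an instance-dependent guarantee that needs no stability assumption. This guarantee raises the saving to $\Omega(d^4)$ on the distributions constructed by Ben-David and Sabato, and to $\Omega(d^{k+3})$ on other stable distributions.
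\end{abstract}

\section{Introduction}

This work concerns score-based structure learning of Bayesian networks when a sample cannot be observed in full. Before each draw from an unknown distribution over $d$ discrete variables, the learner names $k+1$ variables, and it sees only their values. Such a restriction arises when each variable is a separate test and a subject can take only a few tests. With probability at least $1-\delta$, the learner must return a directed acyclic graph (DAG) of in-degree at most $k$ whose score is within $\epsilon$ of the best possible. We treat $k$ as a constant and write $L:=\log(1/\delta)$.

The problem was introduced by \citet{BS22a}. A naive algorithm, which samples all variable subsets equally, uses $\widetilde\Theta(d^{k+3}L/\epsilon^2)$ samples. Their main theorem concerns \emph{stable} distributions, in which the structure on all but $q$ of the variables is determined with a score margin $\gamma$. It bounds the sample complexity of their algorithm, ActiveBNSL, by\footnote{In the arXiv listing of ActiveBNSL, the first round already works at accuracy $\epsilon$. The bound presupposes a coarser initial accuracy. We compare with the bound as stated.}
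\begin{equation}\label{eq:old}
\widetilde O\left(\frac{d^2(d-q)^{k+1}L}{\gamma^2}+\frac{d^kq^3L}{\epsilon^2}\right).
\end{equation}
For constant $q$ and small $\epsilon$, this is a saving of $\widetilde\Omega(d^3)$. To our knowledge, no better guarantee and no lower bound for active algorithms have been given for this problem.

We propose a new algorithm, \alg, which does not need to know $\gamma$ or $q$. On stable distributions with $q\ge1$, it draws
\begin{equation}\label{eq:new}
O\left(\frac{d^{k+2}(d+L)}{\max(\gamma,\epsilon)^2}+\frac{d^kq^2(q+L)}{\epsilon^2}\right)
\end{equation}
samples. This bound has no hidden logarithms, and it replaces the products $dL$ and $qL$ in \eqref{eq:old} by sums. We prove that \eqref{eq:new} is optimal up to a constant factor for $k\ge2$ and alphabets of size at least four. In particular, the minimax sample complexity over all distributions is $\Theta(d^{k+2}(d+L)/\epsilon^2)$.

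On individual distributions the algorithm can do much better. We bound its cost on every distribution in terms of two parameters of the set of near-optimal structures, which we call its \emph{spread} and its \emph{diameter}. On the distributions that \citet{BS22a} constructed to exhibit their $d^3$ saving, we obtain a saving of $\Omega(d^4)$. On other stable distributions with $q=1$, the coefficient of $1/\epsilon^2$ does not depend on $d$ at all, and the saving is $\Omega(d^{k+3})$.

The main difficulty in the upper bound is to discard poor structures without estimating all entropies uniformly well, since this would cost a factor of $\log d$. We refine only the estimates of a few structures that witness the size of the candidate set. The main difficulty in the lower bound is the term $d^{k+3}/\gamma^2$, which arises even when the optimal equivalence class is unique. We construct distributions in which certifying the optimum amounts to refuting a sparse system of parity equations, where each right-hand side is hidden among $\Omega(d^k)$ parent sets.

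\paragraph{Paper structure.} Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setting} fixes notation. Section~\ref{sec:naive} treats the baseline and entropy estimation. The algorithm appears in Section~\ref{sec:alg}, its correctness in Section~\ref{sec:correct}, and its sample complexity in Section~\ref{sec:sample}. Section~\ref{sec:class} constructs the distributions used in the lower bound of Section~\ref{sec:lower}. Section~\ref{sec:discussion} discusses limitations. The appendices prove the technical lemmas.

\section{Related work}\label{sec:related}

The setting, the notion of stability and the use of rounds of increasing accuracy are taken from \citet{BS22a}. Their algorithm saves samples by permanently fixing the parent sets of some variables. With full observations and $k=1$, \citet{BGPV21} showed that about $d^2/\epsilon^2$ samples are necessary and sufficient for general distributions. Active sampling for undirected models was studied by \citet{DSBP16} and \citet{SC17}.

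The problem is related to combinatorial pure exploration in bandits \citep{CLKLC14}. From that literature we borrow the elimination of entire solutions, with sampling restricted to where the survivors disagree \citep{CGLQW17,CK19}. Those works already separate the confidence term from the complexity of the solution class. They assume a unique optimum, and their bounds contain additional logarithmic factors. The approximate version was studied by \citet{CLKLC14} and \citet{BS22b}, who also incur logarithmic factors. Rates without such factors are known for choosing a single arm, by Median Elimination \citep{EMM06}, and for semi-bandit regret \citep{ABL14}. Our analysis sums estimation errors along the played solutions, as regret analyses do. Like \citet{MXJ26}, we finish by running Median Elimination on a short list.

We represent equivalence classes by the standard imsets of \citet{S05}. Our lower bound uses the usual change-of-measure argument \citep{KCG16}. It also uses the idea, from property testing, that sparse parity systems with no small dependent set of rows require linearly many queries \citep{BOT02,BHR05}. Combinatorial problems were previously encoded in entropy scores to prove computational hardness \citep{D99,CHM04}. Here the encoding must also have linear size, a constant alphabet and a unique optimal equivalence class.

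\section{Setting and Notation}\label{sec:setting}

Let $X_1,\dots,X_d$ have an arbitrary joint distribution, where each variable takes at most $M$ values. Constants hidden in asymptotic notation depend only on $k$ and $M$. We assume $d>k\ge1$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. Logarithms are natural unless a base is given.

Let $\cG$ be the set of DAGs on $[d]:=\{1,\dots,d\}$ with in-degree at most $k$. The parent set of $i$ is denoted $\Pi_i$, and the pair $(i,\Pi_i)$ is a \emph{family}. The score of $G\in\cG$ is
\[
\cS(G):=-\sum_{i\in[d]}H(X_i\mid X_{\Pi_i}).
\]
Let $\cS^*$ be the maximal score, and let $\cG(\gamma):=\{G\in\cG:\cS(G)\ge\cS^*-\gamma\}$ be the set of \emph{$\gamma$-optimal} graphs. At each step, an algorithm chooses at most $k+1$ variables and observes them in a fresh sample. It is \emph{correct} if, on every distribution, it returns an $\epsilon$-optimal graph with probability at least $1-\delta$.

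Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures \citep{VP90}. Here a v-structure is a node together with two non-adjacent parents. We abbreviate ``equivalence class in $\cG$'' to EC. Equivalent DAGs are connected by a sequence of reversals of covered edges, that is, of edges $i\to j$ with $\Pi_j=\Pi_i\cup\{i\}$ \citep{C95}.

For $A\subseteq[d]$, let $h(A):=H(X_A)$ and
\[
u_G(A):=|\{i:\Pi_i=A\}|-|\{i:\Pi_i\cup\{i\}=A\}|.
\]
Up to a fixed shift, $u_G$ is the standard imset of $G$. It vanishes for $|A|>k+1$, and $\cS(G)=\sum_Au_G(A)h(A)$. Reversing a covered edge preserves $u_G$, so $u_G$ is constant on each EC. The \emph{spread} and the \emph{diameter} of a non-empty set $\cC\subseteq\cG$ are
\[
n(\cC):=\sum_A\Big(\max_{G\in\cC}u_G(A)-\min_{G\in\cC}u_G(A)\Big),\qquad
r(\cC):=\max_{G,G'\in\cC}\|u_G-u_{G'}\|_1 .
\]
Both are monotone under inclusion, $r(\cC)\le n(\cC)$, and they vanish together.

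\section{The Naive Algorithm and Entropy Estimation}\label{sec:naive}

The naive algorithm of \citet{BS22a} estimates the conditional entropy of every family to accuracy $\epsilon/(2d)$ and maximizes the estimated score. It always draws $\Omega(d^{k+3}L/\epsilon^2)$ samples. Its analysis loses logarithmic factors in a union bound over families, and also in the concentration bound for the plug-in estimator. The next lemma, proved in Appendix~\ref{ap:est} by standard tools, removes the second loss.

\begin{lemma}\label{lem:est}
There is a constant $B=B(k,M)\ge1$ with the following property. If $|A|\le k+1$ and $\hat h$ is the entropy of the empirical distribution of $N$ independent copies of $X_A$, then
\[
|\E\hat h-h(A)|\le B/N\qquad\text{and}\qquad \E e^{x(\hat h-\E\hat h)}\le e^{x^2B/(2N)}\quad\text{for all real }x.
\]
\end{lemma}

\section{An Interactive Algorithm: \alg}\label{sec:alg}

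\alg\ maintains a set of candidate graphs. The procedure \shrink\ reduces the spread and the diameter of this set, and the procedure \select\ picks the output. Let $T:=\lfloor\log_2(1/\epsilon)\rfloor$, and for $t=0,\dots,T$ let
\[
\eta_t:=2^{T-t}\epsilon,\qquad m_t:=\min(t,T-t)+1,\qquad \delta_t:=\delta/(4m_t^2).
\]
Then $\eta_0\in(1/2,1]$ and $\sum_t\delta_t\le\delta$.

\begin{center}\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm 1:} \alg
\begin{enumerate}
\item Set $\cC_0:=\cG$.
\item For $t=0,\dots,T-1$, set $\cC_{t+1}:=\shrink(\cC_t,\eta_t,\delta_t)$.
\item Return $\select(\cC_T,\eta_T,\delta_T)$.
\end{enumerate}
\end{minipage}}\end{center}

We describe the procedures for an input $(\cC,\eta,\delta')$, writing $n:=n(\cC)$ and $r:=r(\cC)$. Every call uses fresh samples. If $r=0$, all candidates have the same score. Then no samples are drawn, \shrink\ returns $\cC$, and \select\ returns any member of $\cC$. Otherwise, set
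\[
\alpha:=\frac{\eta}{11},\qquad \ell:=\log\frac4{\delta'},\qquad \sigma:=\frac{\alpha}{30\sqrt{r(r+\ell)}},\qquad R:=\lceil n/r\rceil .
\]

\paragraph{Items.} Fix $G_0\in\cC$. We write $u_G-u_{G_0}$ in unary, as a set $U(G)$ of \emph{items}. If its value at $A$ is $b>0$, then $U(G)$ contains $(A,1),\dots,(A,b)$. If the value is $b<0$, then $U(G)$ contains $(A,-1),\dots,(A,b)$. The item $(A,j)$ has weight $\mathrm{sign}(j)h(A)$, so the total weight of $U(G)$ is
\[
w(G):=\cS(G)-\cS(G_0).
\]
For $G\in\cC$ we have $|U(G)|\le r$, and these sets contain $n$ distinct items in total. An item is \emph{disputed} in $\cP\subseteq\cC$ if it lies in $U(G)$ for some but not all $G\in\cP$. Exactly $n(\cP)$ items are disputed in $\cP$.

\paragraph{Pulls and plays.} A \emph{pull} of $(A,j)$ observes $X_A$ in $\lceil B/\sigma^2\rceil$ new samples, and returns the plug-in entropy multiplied by $\mathrm{sign}(j)$. The estimate of an item is the average of its pulls so far, and $\hat w(G)$ is the sum of the current estimates over $U(G)$.

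Initially, each item is pulled once and has \emph{credit} zero. To \emph{play} a distribution $\rho$ on $\cC$, we add $\P_{G\sim\rho}[a\in U(G)]$ to the credit of each item $a$. We then pull every item whose credit has reached a new integer. Thus an item with credit $c$ has been pulled $1+\lfloor c\rfloor$ times.

\paragraph{The greedy stage.} Both procedures begin as follows. For $j=1,\dots,R$, choose $G_j\in\cC$ maximizing $\hat w$, record $\Lambda_j:=\hat w(G_j)$, and play the point mass at $G_j$. Then set $\Lambda:=\min_j\Lambda_j$.

\paragraph{The procedure \shrink.} The \emph{witness distribution} of $\cP\subseteq\cC$ is defined as follows. Fix a pair of graphs in $\cP$ that attains the diameter $r(\cP)$. For each disputed item, fix a pair in $\cP$ that disagrees on it. With probability $1/2$ take the first pair, and otherwise take the pair of a uniformly random disputed item. Output a uniformly random member of the chosen pair. If $n(\cP)=0$, use any point mass in $\cP$.

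After the greedy stage, \shrink\ sets $\cP:=\cC$, repeats the following two steps $R$ times, and returns $\cP$.
\begin{enumerate}
\item Delete all graphs with $\hat w(G)<\Lambda-2\alpha$ from $\cP$, unless this would leave $\cP$ empty.
\item Play the witness distribution of $\cP$.
\end{enumerate}

\paragraph{The procedure \select.} A \emph{test} of $G$ estimates each item of $U(G)$ from its own $\lceil8Br/\alpha^2\rceil$ new samples. It returns $1$ if the sum of these estimates is at least $\Lambda-4\alpha$, and $0$ otherwise. After the greedy stage, the tests of $G_1,\dots,G_R$ form $R$ Bernoulli arms. Median Elimination \citep{EMM06} uses $O(R\ell)$ tests and finds, with probability at least $1-\delta'/2$, an arm whose mean is within $1/4$ of the largest. \select\ returns the corresponding graph.

\paragraph{The cost of a call.} There are at most $2R$ plays, so the total credit is at most $2Rr\le4n$. Hence there are at most $5n$ pulls. The tests use $O(R\ell r^2/\alpha^2)$ further samples. Therefore, either procedure always draws
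\begin{equation}\label{eq:cost}
O\big(nr(r+\ell)/\eta^2\big)
\end{equation}
samples.

\section{Correctness of \alg}\label{sec:correct}

\begin{theorem}\label{thm:correct}
On every distribution, \alg\ returns an $\epsilon$-optimal graph with probability at least $1-\delta$.
\end{theorem}

We first analyze a single call with $r\ge1$, in which $\cC$ contains an optimal graph $G^*$. Write $w^*:=w(G^*)$. The \emph{error} of a play of $\rho$ is $\E_{G\sim\rho}|\hat w(G)-w(G)|$, evaluated just before the play. The following lemma takes the place of uniform convergence.

\begin{lemma}\label{lem:good}
With probability at least $1-\delta'/2$, both of the following hold.
\begin{enumerate}
\item[(a)] At all times, $|\hat w(G^*)-w^*|\le\alpha$.
\item[(b)] The errors of all the plays sum to at most $R\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Generate an infinite sequence of independent pulls for each item in advance. Let $\xi_{a,s}$ be the average of the first $s$ pulls of $a$, minus its expectation. Define
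\[
Z_a:=\max\Big\{0,\ \sup_{s\ge1}\big(s\xi_{a,s}^2/\sigma^2-s\big)\Big\}.
\]
These variables are independent. By Lemma~\ref{lem:est}, for $z\ge0$ we have $\P[Z_a>z]\le\sum_{s\ge1}2e^{-(s+z)/2}\le4e^{-z/2}$. Thus $\E e^{Z_a/4}\le5<e^2$. By Markov's inequality, a fixed set $U$ of items satisfies $\sum_{a\in U}Z_a\le8|U|+4\ell$ except with probability $e^{-\ell}=\delta'/4$. Assume that this inequality holds for $U(G^*)$ and for the set of all items.

The bias of a pull is at most $\sigma^2\le\sigma$. So after $s$ pulls, the estimate of $a$ is off by at most
\[
\sigma+\sigma\sqrt{1+Z_a/s}\le\sigma\big(2+\sqrt{Z_a/s}\big).
\]
By the Cauchy--Schwarz inequality, $|\hat w(G^*)-w^*|\le\sigma\big(2r+\sqrt{r(8r+4\ell)}\big)\le\alpha$. This proves (a).

For (b), the error of a play is at most the sum over items of the added credit times the error of the item. Let $s_a$ be the final number of pulls of $a$. For each $s$, the plays that start when $a$ has exactly $s$ pulls add less than $2$ to its credit in total. The sum of the errors is therefore at most
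\[
2\sigma\cdot2Rr+\sigma\sum_a\sum_{s\le s_a}2\sqrt{Z_a/s}
\le4\sigma Rr+4\sigma\sum_a\sqrt{Z_as_a}
\le4\sigma Rr+4\sigma\sqrt{(8n+4\ell)5n}.
\]
Since $n\le Rr$, this is at most $(4+4\sqrt{40})\,\sigma R\sqrt{r(r+\ell)}\le R\alpha$.
\end{proof}

\begin{lemma}\label{lem:keep}
Suppose that (a) and (b) hold. Then \shrink\ does not delete $G^*$. If Median Elimination succeeds, then \select\ returns an $\eta$-optimal graph.
\end{lemma}

\begin{proof}
By (a), $\Lambda_j\ge w^*-\alpha$ for all $j$. By (b), some greedy play $j_0$ has error at most $\alpha$, so $\Lambda_{j_0}\le w(G_{j_0})+\alpha$. Hence
\begin{equation}\label{eq:value}
|\Lambda-w^*|\le\alpha\qquad\text{and}\qquad w(G_{j_0})\ge\Lambda-\alpha .
\end{equation}
In particular, $\hat w(G^*)\ge\Lambda-2\alpha$ at all times, which proves the first claim.

The sum computed in a test has variance at most $\alpha^2/8$ and bias at most $\alpha^2/8\le\alpha/8$. Its mean squared error is thus below $\alpha^2/4$, so it is within $\alpha$ of $w(G)$ with probability at least $3/4$. By \eqref{eq:value}, the arm $G_{j_0}$ has mean at least $3/4$. A graph with $w(G)<w^*-6\alpha$ satisfies $w(G)<\Lambda-5\alpha$, so its arm has mean at most $1/4$. The returned arm has mean at least $1/2$. Its graph is therefore $6\alpha$-optimal.
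\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
Say that a call \emph{succeeds} if (a) and (b) hold and, in the case of \select, Median Elimination succeeds. A call with $r=0$ always succeeds. Given that the earlier calls succeeded, $\cC_t$ contains $G^*$ by Lemma~\ref{lem:keep}, and so call $t$ fails with probability at most $\delta_t$. Thus all calls succeed with probability at least $1-\delta$. The output is then $\epsilon$-optimal, since $\eta_T=\epsilon$.
\end{proof}

\section{The Sample Complexity of \alg}\label{sec:sample}

We start with a bound that applies to all distributions. Write $\bar\gamma:=\max(\gamma,\epsilon)$.

\begin{theorem}\label{thm:general}
Let $n_0:=d^{k+1}$ and $r_0:=d$. For $t\ge1$, let $n_t$ and $r_t$ be the spread and the diameter of $\cG(2\eta_t)$. With probability at least $1-\delta$, \alg\ returns an $\epsilon$-optimal graph and draws
\begin{equation}\label{eq:sum}
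O\left(\sum_{t=0}^T\frac{n_tr_t(r_t+L+\log m_t)}{\eta_t^2}\right)
\end{equation}
samples. If $\gamma\in(0,1]$ and $n,r\ge1$ satisfy $n(\cG(\gamma))\le n$ and $r(\cG(\gamma))\le r$, then \eqref{eq:sum} is at most
\begin{equation}\label{eq:two}
O\left(\frac{d^{k+2}(d+L)}{\bar\gamma^2}+\frac{nr(r+L)}{\epsilon^2}\right).
\end{equation}
\end{theorem}

Stability is one condition that keeps the spread and the diameter small.

\begin{definition}[\citealp{BS22a}]
Let $\gamma>0$ and $V\subseteq[d]$. A distribution is \emph{$(\gamma,V)$-stable} if
\begin{enumerate}
\item no $\gamma$-optimal graph has an edge from outside $V$ into $V$, and
\item for the marginal on $V$, one EC outscores every other EC by more than $\gamma$.
\end{enumerate}
\end{definition}

Every distribution is $(\gamma,\emptyset)$-stable, so the next theorem also covers the worst case.

\begin{theorem}\label{thm:stable}
Suppose that the distribution is $(\gamma,V)$-stable with $\gamma\in(0,1]$, and let $q:=d-|V|$. If $q\ge1$, then with probability at least $1-\delta$, \alg\ returns an $\epsilon$-optimal graph and draws
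\[
O\left(\frac{d^{k+2}(d+L)}{\bar\gamma^2}+\frac{d^kq^2(q+L)}{\epsilon^2}\right)
\]
samples. If $q=0$, the same holds with the bound $O\big(d^{k+2}(d+L+\log\log_2(4/\gamma))/\bar\gamma^2\big)$.
\end{theorem}

This implies the bound \eqref{eq:old} for every $q$. For $q\le d/2$, compare the terms one by one. For $q>d/2$, both of our terms are $O(d^kq^3L/\epsilon^2)$.

The proofs use two lemmas. The first shows that the output of \shrink\ is about as small as the set of near-optimal graphs, although it may still contain poor graphs.

\begin{lemma}\label{lem:shrink}
Suppose that $\cC$ contains an optimal graph and that $\shrink(\cC,\eta,\delta')$ succeeds. Then its output has spread at most $2n(\cG(\eta))$ and diameter at most $r(\cG(\eta))$.
\end{lemma}

\begin{proof}
We may assume that $r(\cC)\ge1$. By (b), one of the $R$ witness plays has error at most $\alpha$. Let $\rho$ be its distribution, and let $\cP$ be the candidate set at that time. The output is a subset of $\cP$, so it suffices to prove the bounds for $\cP$. We may also assume that $n(\cP)\ge1$.

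The preceding deletion step was carried out, since $G^*$ survives it. So by \eqref{eq:value}, every $G\in\cP$ has $\hat w(G)\ge w^*-3\alpha$. If $G\notin\cG(\eta)$, then $w(G)<w^*-11\alpha$, and hence $\hat w(G)-w(G)>8\alpha$. By Markov's inequality, $\rho$ gives mass at most $1/8$ to graphs outside $\cG(\eta)$.

Each member of the pair attaining the diameter has mass at least $1/4$. Both therefore lie in $\cG(\eta)$, which gives $r(\cP)\le r(\cG(\eta))$. Next, let $f$ be the fraction of disputed items whose pair has a member outside $\cG(\eta)$. Then $f/4\le1/8$. So at least half of the items disputed in $\cP$ are disputed in $\cP\cap\cG(\eta)$, which gives $n(\cP)\le2n(\cG(\eta))$.
\end{proof}

\begin{lemma}\label{lem:spread}
We have $n(\cG)\le2d^{k+1}$ and $r(\cG)\le4d$. For a $(\gamma,V)$-stable distribution with $q=d-|V|$, let $F$ be the number of families of nodes outside $V$ that occur in $\gamma$-optimal graphs. Then
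\[
n(\cG(\gamma))\le2F\le2qd^k\qquad\text{and}\qquad r(\cG(\gamma))\le4q .
\]
\end{lemma}

\begin{proof}
Let $G\in\cG(\gamma)$. No edge of $G$ enters $V$ from outside. Hence replacing the subgraph of $G$ on $V$ by an optimal DAG on $V$ creates no cycle. This subgraph is thus $\gamma$-optimal for the marginal on $V$, and so it belongs to the unique optimal EC. Consequently, the families of the nodes in $V$ contribute the same vector to $u_G$ for all $G\in\cG(\gamma)$.

Each of the other $q$ families of $G$ contributes $\pm1$ to two coordinates. This gives the bound on the diameter. Each of the $F$ possible families widens the range of two coordinates by at most one, so the spread is at most $2F$. A node has $\sum_{j\le k}\binom{d-1}{j}\le d^k$ families. Applying the same count to all $d$ nodes gives the bounds for $\cG$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:general} and~\ref{thm:stable}]
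With probability at least $1-\delta$, all calls succeed. Then \eqref{eq:sum} follows from \eqref{eq:cost}, Lemmas~\ref{lem:shrink} and~\ref{lem:spread}, and the identity $\eta_{t-1}=2\eta_t$.

Let $t_0$ be the last index with $2\eta_{t_0}>\gamma$. It exists since $2\eta_0>1$, and it satisfies $\eta_{t_0}\ge\bar\gamma/2$. For $t>t_0$ we have $n_t\le n$, $r_t\le r$ and $m_t\le T-t+1$. Since $\eta_t^{-2}=4^{-(T-t)}\epsilon^{-2}$, these terms sum to $O(nr(r+L)/\epsilon^2)$.

For $t\le t_0$, use the bounds for $\cG$ and the inequality $m_t\le m_{t_0}(t_0-t+1)$. These terms sum to
\begin{equation}\label{eq:early}
O\big(d^{k+2}(d+L+\log m_{t_0})/\eta_{t_0}^2\big).
\end{equation}
If $\log m_{t_0}\le d$, this is within the first term of \eqref{eq:two}. Otherwise, with $s:=T-t_0$,
\[
\frac{d^{k+2}\log m_{t_0}}{\eta_{t_0}^2}\le\frac{\log^{k+3}(s+1)}{4^s\epsilon^2}=O(1/\epsilon^2),
\]
which is within the second term. This proves Theorem~\ref{thm:general}.

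For $q\ge1$, Theorem~\ref{thm:stable} follows from \eqref{eq:two} and Lemma~\ref{lem:spread}. For $q=0$, the terms with $t>t_0$ vanish, and we substitute $m_{t_0}\le t_0+1\le\log_2(4/\gamma)$ in \eqref{eq:early}.
\end{proof}

We next apply Theorem~\ref{thm:general} to the distributions $\mathcal D_2(\lambda)$ of \citet[Section~8]{BS22a}. They start from a distribution $\mathcal D_1$ on $V\cup\{a\}$ whose optimal EC is unique and outscores every other EC by at least $\beta$. Node $a$ has no children in this EC, and $H(X_a\mid X_V)=\alpha_0>0$. They add an independently noisy copy $X_b$ of $X_a$, with
\[
\max\{H(X_a\mid X_b),H(X_b\mid X_a)\}=\lambda,\qquad 0<\lambda<\min\{\alpha_0,\beta/(3d)\}.
\]
They prove that the result is $(\gamma,V)$-stable for $\gamma\le\beta-3d\lambda$.

\begin{corollary}\label{cor:d4}
Let $0<\gamma<\min\{1,\alpha_0-\lambda,\beta-3d\lambda\}$. On $\mathcal D_2(\lambda)$, with probability at least $1-\delta$, \alg\ draws $O(d^{k+2}(d+L)/\gamma^2+d^{k-1}L/\epsilon^2)$ samples. For $\epsilon\le\gamma/d^2$, this saves a factor of $\Omega(d^4)$ over the naive algorithm.
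\end{corollary}

\begin{proof}
Let $G\in\cG(\gamma)$. By stability, neither $a$ nor $b$ has a child in $V$. If they were not adjacent, making $b$ the only parent of $a$ would raise the score by at least $\alpha_0-\lambda>\gamma$. So one is the parent of the other. For each orientation, the child has at most $d^{k-1}$ possible parent sets.

The other node has a parent set $\Pi\subseteq V$. Let $\Pi^*$ be the parent set of $a$ in an optimal graph for $\mathcal D_1$. If $\Pi\ne\Pi^*$, substituting $\Pi$ for $\Pi^*$ in that graph changes its skeleton, so $H(X_a\mid X_\Pi)\ge H(X_a\mid X_{\Pi^*})+\beta$. Under any conditioning, the entropies of $X_a$ and $X_b$ differ by at most $\lambda$. Hence replacing $\Pi$ by $\Pi^*$ in $G$ would raise the score by at least $\beta-2\lambda>\gamma$. Thus $\Pi=\Pi^*$. Lemma~\ref{lem:spread} now applies with $F\le2+2d^{k-1}$ and $q=2$, and the claim follows from \eqref{eq:two}.
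\end{proof}

\section{A Class of Hard Stable Distributions}\label{sec:class}

In this section and the next, $k\ge2$, $d$ is sufficiently large, and all constants depend only on $k$. The \emph{gain} of node $i$ is the mutual information $I(X_i;X_{\Pi_i})$. The gain of a graph is the sum over its nodes, and it differs from the score by a term that does not depend on the graph. We say that $i$ \emph{owns} the set $\Pi_i\cup\{i\}$. The owner of a set is its last node in every topological order, so a set has at most one owner.

\subsection{Three layers}

We build the variables from three independent layers of $\pm1$ bits, so that gains add across layers. Every node has a \emph{parity bit}. The nodes $1,\dots,k+3$ form the \emph{core} and also have a \emph{core bit}. Some non-core nodes are \emph{marked} and also have a \emph{mixture bit}. Thus each variable takes at most four values. The next three lemmas describe the layers, and are proved in Appendix~\ref{ap:layers}.

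\begin{lemma}\label{lem:core}
There is a distribution of the core bits whose optimal DAGs form a single EC. In each of these DAGs, node $k+3$ has $k$ parents and is last in every topological order.
\end{lemma}

Let $\Gamma_c$ be the optimal gain for the core bits, and let $\kappa>0$ be the gap to the next-best gain.

\begin{lemma}\label{lem:parity}
There is a constant $w_0>0$ with the following property. Consider a collection of $(k+1)$-sets, called \emph{blocks}, with weights in $[0,w_0]$, such that each node lies in at most $k+20$ blocks. There is a distribution of the parity bits under which the owner of a block gains its weight, and a node that owns no block gains zero.
\end{lemma}

Set $W:=\min\{w_0/2,\kappa/(2k+7)\}$.

\begin{lemma}\label{lem:mixture}
There are constants $0\le g'<g\le W/2$ and $C_1,\tau_0>0$ with the following property. Fix $\tau\in(0,\tau_0]$. For each collection $\cN$ of at most $\tau_0/\tau$ sets of $k+1$ marked nodes, called \emph{needles}, there is a distribution $P_\cN$ of the mixture bits such that:
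\begin{enumerate}
\item Under $P_\emptyset$, a marked node gains $g$ if it has $k$ marked parents, at most $g'$ if it has fewer, and zero if it has none.
\item On a set of at most $k+1$ nodes that is not a needle, $P_\cN$ and $P_\emptyset$ have the same marginal.
\item On a needle, the marginal $p$ of $P_\emptyset$ is replaced by a distribution $p'$ that depends only on $\tau$. The owner of a needle gains $g+\tau$, and $\KL(p\|p')\le C_1\tau^2$.
\end{enumerate}
\end{lemma}

Set $\zeta:=g-g'$, and note that $\zeta\le W-g$.

\subsection{The construction}

The core is followed by the \emph{spine}, an interval of nodes starting at $k+4$. Each spine node $j$ defines a block $\{j-k,\dots,j\}$ of weight $2W$. The marked spine nodes are called \emph{selectors}. There are at least $k$ of them, and their indices are multiples of $k+1$. Unless stated otherwise, all such multiples in the spine are selectors. The remaining nodes include $m$ disjoint \emph{units}, and are arranged in one of two ways.

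\paragraph{Type I.} Each unit is a single marked node that lies in no block, and $m\le d/2$. There are no further nodes.

\paragraph{Type II.} Let $m:=\lfloor d/(1000k)\rfloor$. The units encode a sparse parity system with the following standard properties. The proof is in Appendix~\ref{ap:layers}.

\begin{lemma}\label{lem:code}
There is a constant $\rho_0\in(0,1)$ such that the following holds for all large $m$ and $m':=\lfloor m/10\rfloor$. There are indices $s(i,l)\in[m']$, for $i\in[m]$ and $l\in[3]$, such that the matrix $\mathbf A\in\F_2^{m\times m'}$ given by $(\mathbf Av)_i=\sum_lv_{s(i,l)}$ satisfies:
\begin{enumerate}
\item No non-empty set of at most $\rho_0m$ rows sums to zero.
\item At least $90\%$ of the vectors $b\in\F_2^m$ are \emph{far}, meaning that they agree with each vector $\mathbf Av$ in at most $3m/4$ coordinates.
\end{enumerate}
\end{lemma}

Introduce unknowns $z_1,\dots,z_m$, each ranging over the nine values in $\{0,1\}^3\cup\{*\}$. The three coordinates of $*$ are defined to be zero. We impose two kinds of conditions.
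\begin{itemize}
\item For $i<m$, the indicators of $z_i=*$ and of $z_{i+1}=*$ are equal.
\item For each index in $[m']$, list the pairs $(i,l)$ that $s$ maps to it. For consecutive pairs $(i,l),(i',l')$ in the list, coordinate $l$ of $z_i$ equals coordinate $l'$ of $z_{i'}$.
\end{itemize}
The solutions are $(*,\dots,*)$ and the assignments $z(v)$ for $v\in\F_2^{m'}$, where $z_i(v):=(v_{s(i,l)})_{l\in[3]}$.

A \emph{literal} is a pair $(i,a)$, and it is true if $z_i=a$. Each condition has the form $f(z_i)=f'(z_{i'})$ with Boolean functions $f,f'$. We express it by the two \emph{clauses}
\[
\{(i,a):f(a)=e\}\cup\{(i',a):f'(a)\ne e\},\qquad e\in\{0,1\}.
\]
If the condition holds, each of these clauses contains exactly one true literal. If it fails, one of them contains none. There are $J\le8m$ clauses. Each has at most $18$ literals, and each literal is in at most $16$ clauses.

Unit $i$ consists of $18$ nodes, namely $x_{i,a}$ and $x'_{i,a}$ for each value $a$. Its marked nodes are the $x_{i,a}$ with $a\ne*$. Outside the units there are unmarked \emph{clause nodes} $y_1,\dots,y_J$ and \emph{clock nodes} $c_1,\dots,c_{J+m}$. Fix a linear order on the nine values, and add the following blocks.
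\begin{center}
\begin{tabular}{llll}
Kind & Nodes & Range & Weight\\\hline
pair & $x_{i,a},\,x'_{i,a}$ & all $i,a$ & $2W$\\
release & $x'_{i,a},\,x'_{i,a'},\,c_{J+i}$ & all $i$, consecutive $a,a'$ & $2W$\\
clock & $c_{j-1},\,y_j,\,c_j$ & $j\in[J+m]$, omitting undefined nodes & $2W$\\
clause & $x_{i,a},\,x'_{i,a},\,y_j$ & $(i,a)$ in clause $j$ & $W$\\
default & $x_{i,*}$ & all $i$ & $g+7\tau/8$
\end{tabular}
\end{center}
Pad each of these blocks to size $k+1$ with unmarked spine nodes, using each spine node at most once. There are at most $171m$ blocks to pad, and at most $35m$ nodes outside the core and the spine, so enough spine nodes are available. Each node lies in at most $k+20$ blocks.

\paragraph{Needles.} In both types, a \emph{candidate} of a unit is a set made of one marked node of that unit and $k$ selectors. We allow any choice of at most four candidates per unit as needles, and we assume that
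\begin{equation}\label{eq:small}
m\tau\le\min\{\tau_0/4,\ \zeta/10\}.
\end{equation}
In Type II, let $\mathrm{val}(\cN)$ be the maximum over $v$ of the number of $i$ for which $x_{i,z_i(v)}$ lies in a needle.

\subsection{The near-optimal structures}

\begin{theorem}\label{thm:class}
Let $0<\gamma,\epsilon<\zeta/2$.
\begin{enumerate}
\item[(I)] Every Type I distribution is $(\gamma,V)$-stable, where $V$ consists of the core and the spine. In a $\gamma$-optimal graph, every node outside $V$ has $k$ marked parents. If each unit has one needle and $m\tau=4\epsilon$, then in every $\epsilon$-optimal graph at least $3m/4$ units own their needle.
\item[(II)] For Type II, there are a number $\Gamma^*$ and a non-empty set $E_*$ of pairwise equivalent graphs, neither depending on $\cN$, with the following properties. The graphs in $E_*$ have gain $\Gamma^*+7m\tau/8$. The largest gain outside $E_*$ is $\Gamma^*+\tau\,\mathrm{val}(\cN)$.
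\end{enumerate}
\end{theorem}

We first study the \emph{base gain}, which is the gain with no needles and with default blocks of weight $g$. A block is \emph{heavy} if it is not a default block, and \emph{double} if its weight is $2W$. Given a topological order, the \emph{leader} of a unit is its first node. The non-core nodes that are not leaders are \emph{followers}. Let $D_1=d-k-3-m$ be the number of followers, let $D_2$ be the number of double blocks, and set
\[
\Gamma^*:=\Gamma_c+W(D_1+D_2)+mg .
\]
A graph is \emph{tight} if its base gain is $\Gamma^*$.

\begin{lemma}\label{lem:tight}
Fix a graph and a topological order. The graph is tight if and only if its subgraph on the core is optimal, every double block is owned, every follower owns a heavy block, and every leader has base gain $g$. In this case no core node owns a block. A graph that is not tight has base gain at most $\Gamma^*-\zeta$.
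\end{lemma}

\begin{proof}
Each block contains at most one marked node, and default blocks contain none. So a non-core node that owns a heavy block gains exactly its weight. Every other non-core node gains either $g$ or at most $g'$. A heavy block that meets a unit contains two of its nodes, so no leader owns a heavy block.

Charge the weight $2W$ of an owned double block half to its owner and half to the block. It follows that the non-core nodes together gain at most $W(D_1+D_2)+mg$. If the subgraph on the core is not optimal, the core nodes together gain at most $\Gamma_c-\kappa+2W(k+3)\le\Gamma_c-W$, and we are done.

Suppose that the subgraph on the core is optimal. Every block that meets the core contains both node $k+3$ and a non-core node. By Lemma~\ref{lem:core}, node $k+3$ is the last core node, and all its parents are in the core. Hence no core node owns a block, and the core gains exactly $\Gamma_c$. If the other three conditions hold, the total is $\Gamma^*$. Violating them loses at least $W$, $W-g$ and $g-g'$, respectively.
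\end{proof}

\begin{lemma}\label{lem:spine}
In a tight graph, each spine node $j$ owns $\{j-k,\dots,j\}$, and no edge enters the core from outside. Two tight graphs with the same non-core families are Markov equivalent.
\end{lemma}

\begin{proof}
All spine blocks are owned, and only spine nodes can own them. There are as many spine blocks as spine nodes, so each spine node owns one. The last spine node lies in only one spine block. Downward induction gives the first claim.

Every non-core node other than $k+4$ has a non-core parent. So $k+4$ is the first non-core node in the order. It follows its parent $k+3$, which is the last core node. This proves the second claim.

For the third claim, the subgraphs on the core are equivalent by Lemma~\ref{lem:core}. The two graphs therefore have the same skeleton, and the same v-structures at core nodes. The v-structures at the other nodes are determined by their parent sets and the skeleton.
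\end{proof}

\begin{lemma}\label{lem:csp}
In a tight graph of Type II, the leaders are the nodes $x_{i,z_i}$ for some solution $z$. If $z=(*,\dots,*)$, then all non-core families are uniquely determined, and the leaders own the default blocks. Conversely, every solution arises from a tight graph, in which each marked leader may be given any $k$ selectors as parents.
\end{lemma}

\begin{proof}
A node $x'_{i,a}$ is unmarked and lies in no default block, so it would gain zero as a leader. The leader of unit $i$ is thus $x_{i,z_i}$ for some value $z_i$. If $z_i=*$, it must own its default block.

By Lemma~\ref{lem:spine}, no padding node owns a padded block. So each pair block is owned by the later of its two unit nodes. A clause block contains both nodes of a pair, so it cannot be owned by either of them. The $17$ followers in unit $i$ therefore own its nine pair blocks and eight release blocks.

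Restricted to the unit, these $17$ blocks are the edges of a tree on its $18$ nodes. Root the tree at the leader. Removing leaves one at a time shows that each edge is owned by its endpoint farther from the root. The path from the root to a node with value $a\ne z_i$ uses a release block. Hence
\begin{equation}\label{eq:late}
x_{i,a}\text{ is a descendant of }c_{J+i}\text{ whenever }a\ne z_i .
\end{equation}

Since the release blocks are taken, the clock nodes own the clock blocks. By downward induction, $c_j$ owns the $j$-th one. So each $y_j$ is an ancestor of every $c_{J+i}$, and $y_j$ must own a clause block. By \eqref{eq:late} and acyclicity, the literal of this block is true. Thus $z$ is a solution. Each clause then has exactly one true literal, so $z$ determines the families of all the followers.

For the converse, take an optimal DAG on the core. Follow it by the spine, the nodes $x_{i,z_i}$, the nodes $x'_{i,z_i}$, the clause nodes and the clock nodes. End with the remaining unit nodes, in order of distance from their roots. Give each follower the block identified above, and give each leader its default block or its chosen selectors. All parents precede their children, and the conditions of Lemma~\ref{lem:tight} hold.
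\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
There are at most $4m$ needles and $m$ default blocks. So the gain exceeds the base gain by an amount between $0$ and $5m\tau\le\zeta/2$. Tight graphs therefore have gain at least $\Gamma^*$, and all other graphs have gain at most $\Gamma^*-\zeta/2$. In a tight graph, only leaders can own needles or default blocks.

(I) Take an optimal DAG on the core, give the spine nodes their blocks, and give each unit any $k$ selectors. This graph is tight. Hence all $\gamma$-optimal and all $\epsilon$-optimal graphs are tight. In them, each unit has $k$ marked parents, and by Lemma~\ref{lem:spine} no edge enters $V$ from outside.

The gains for the marginal on $V$ are those of the construction with no units. By Lemmas~\ref{lem:tight} and~\ref{lem:spine}, this marginal has a unique optimal EC, with a gap of at least $\zeta$. This proves stability. Finally, a tight graph has gain $\Gamma^*$ plus $\tau$ for each owned needle. If each unit has one needle, the optimum is $\Gamma^*+m\tau$, which gives the last claim.

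(II) Let $E_*$ be the set of tight graphs with $z=(*,\dots,*)$. By Lemmas~\ref{lem:spine} and~\ref{lem:csp}, they are pairwise equivalent and have gain $\Gamma^*+7m\tau/8$. A tight graph with $z=z(v)$ has gain $\Gamma^*$ plus $\tau$ for each leader that owns a needle. By Lemma~\ref{lem:csp}, all the leaders that lie in a needle can own one simultaneously.
\end{proof}

The construction also provides stable distributions with a much larger saving than $d^3$.

\begin{corollary}\label{cor:max}
Let $0<\gamma<\zeta/2$. There are $(\gamma,V)$-stable distributions with $|V|=d-1$ and several optimal ECs on which \alg\ draws $O(d^{k+2}(d+L)/\gamma^2+L/\epsilon^2)$ samples with probability at least $1-\delta$. For $\epsilon\le\gamma d^{-(k+3)/2}$, this saves a factor of $\Omega(d^{k+3})$ over the naive algorithm and a factor of $\Omega(d^k)$ over the bound \eqref{eq:old}.
\end{corollary}

\begin{proof}
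Take Type I with $m=1$, no needles, and only $k+1$ selectors. The $k+1$ choices of marked parents for the unit give optimal graphs with distinct skeletons. By Theorem~\ref{thm:class}, Lemma~\ref{lem:spread} applies with $F=k+1$. Now use \eqref{eq:two}.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix $k\ge2$ and $M\ge4$. There are constants $d_0,\epsilon_0>0$ such that the following holds for $d\ge d_0$, $\gamma,\epsilon\in(0,\epsilon_0]$, $\delta\le0.1$ and $0\le q\le d$. Suppose that a correct algorithm draws at most $N$ samples, with probability at least $0.9$, on every $(\gamma,V)$-stable distribution with $|V|\ge d-q$. Then
\[
N=\Omega\left(\frac{d^{k+2}(d+L)}{\bar\gamma^2}+\frac{d^kq^2(q+L)}{\epsilon^2}\right).
\]
\end{theorem}

Thus Theorem~\ref{thm:stable} is optimal up to a constant factor for all $q\ge1$, and up to the additive $\log\log$ term for $q=0$. By Markov's inequality, the lower bound also applies to the expected number of samples.

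Throughout the proof, we halt the algorithm without an output if it requests more than $N$ samples. Its \emph{transcript} consists of its internal randomness, the observed sets and the observed values. Let $K=\Omega(d^k)$ be the number of $k$-sets of selectors, and let $\Pi$ range over these sets. Let $N_i$ count the samples in which the observed set is a candidate of unit $i$. Then $\sum_iN_i\le N$.

Consider two distributions from Section~\ref{sec:class}, where the second is obtained from the first by adding needles. Let $Q$ and $Q'$ be the laws of the transcript under them. By Lemma~\ref{lem:mixture} and the chain rule,
\begin{equation}\label{eq:chain}
\KL(Q\|Q')\le C_1\tau^2\,\E_Q[\text{number of observations of added needles}].
\end{equation}
Also, if an event has probability at least $0.8$ under $Q$ and at most $\delta$ under $Q'$, then the data processing inequality gives
\begin{equation}\label{eq:test}
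\KL(Q\|Q')\ge0.8L-\log2\ge L/3 .
\end{equation}

The next lemma shows that little is learned about a unit until it has received order $K/\tau^2$ samples.

\begin{lemma}\label{lem:unit}
Let $\nu>0$ and $n_\nu:=\nu^2K/(C_1\tau^2)$. Fix a unit $i$, a set $U$ of at most four of its marked nodes, and the needles of the other units. Abort the run just before a sample that would make $N_i>n_\nu$. Let $Q_0$ be the law of the resulting transcript when unit $i$ has no needles. Let $Q_\Pi$ be its law when the needles of unit $i$ are $\{x\}\cup\Pi$ for $x\in U$. Then the total variation distance between $Q_0$ and $Q_\Pi$, averaged over $\Pi$, is at most $\nu$.
\end{lemma}

\begin{proof}
Different sets $\Pi$ give disjoint collections of candidates. By \eqref{eq:chain}, $\sum_\Pi\KL(Q_0\|Q_\Pi)\le C_1\tau^2n_\nu=\nu^2K$. The claim follows from the inequalities of Pinsker and Jensen.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
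We prove four lower bounds, whose sum is the stated expression. In all of them $m\tau\le16\epsilon_0$. We choose $\epsilon_0<\zeta/2$ small enough for \eqref{eq:small} to hold.

For the first two bounds, assume that $q\ge1$. Use Type I with $m:=\min\{q,\lfloor d/2\rfloor\}$ and $\tau:=4\epsilon/m$. By Theorem~\ref{thm:class}, all these distributions belong to the stable class in the statement.

\medskip\noindent\emph{The term $d^kq^3/\epsilon^2$.}
Give each unit one needle, chosen independently and uniformly among its candidates. With probability at least $0.8$, the algorithm outputs an $\epsilon$-optimal graph. So the expected number of units that own their needle in the output is at least $0.6m$.

An output that is independent of the needle of unit $i$ assigns it to that unit with probability at most $1/K$. Therefore, by Lemma~\ref{lem:unit}, unit $i$ owns its needle with probability at most $\P[N_i>n_\nu]+1/K+\nu$. Summing over $i$ gives
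\[
0.6m\le N/n_\nu+m(1/K+\nu).
\]
With $\nu=0.1$ and $K\ge10$, we obtain $N\ge0.4mn_\nu=\Omega(d^kq^3/\epsilon^2)$.

\medskip\noindent\emph{The term $d^kq^2L/\epsilon^2$.}
Let $Q$ correspond to no needles. Let $Q'_\Pi$ correspond to the needles $\{x\}\cup\Pi$ for all unit nodes $x$. Let $A_\Pi$ be the event that more than half of the units have parent set $\Pi$ in the output. These events are disjoint. By averaging, there is a set $\Pi$ with $Q(A_\Pi)\le3/K$ whose needles are observed at most $3N/K$ times in expectation under $Q$.

Consider the event that there is an output and $A_\Pi$ fails. For $K\ge30$, it has probability at least $0.8$ under $Q$. By Theorem~\ref{thm:class}, it has probability at most $\delta$ under $Q'_\Pi$. Now \eqref{eq:chain} and \eqref{eq:test} give $3C_1\tau^2N/K\ge L/3$, as required.

\medskip
For the other two bounds, use Type II with $\tau:=16\bar\gamma/m$. Theorem~\ref{thm:class} has two consequences.
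\begin{itemize}
\item If $\mathrm{val}(\cN)\le3m/4$, then $E_*$ outscores all other graphs by at least $2\bar\gamma$. The distribution is $(\gamma,[d])$-stable, and the output is in $E_*$ with probability at least $0.8$.
\item If $\mathrm{val}(\cN)=m$, then $E_*$ is $2\bar\gamma$ below the optimum. The output is in $E_*$ with probability at most $\delta$.
\end{itemize}

\noindent\emph{The term $d^{k+2}L/\bar\gamma^2$.}
With no needles, $\mathrm{val}(\cN)=0$. With the needles $\{x_{i,000}\}\cup\Pi$ for $i\in[m]$, we have $\mathrm{val}(\cN)=m$. For some $\Pi$, these sets are observed at most $N/K$ times in expectation under the first distribution. By \eqref{eq:chain} and \eqref{eq:test}, $C_1\tau^2N/K\ge L/3$, as required.

\medskip\noindent\emph{The term $d^{k+3}/\bar\gamma^2$.}
Draw $b\in\F_2^m$ and sets $\Pi^{(1)},\dots,\Pi^{(m)}$, independently and uniformly. The needles of unit $i$ are $\{x_{i,a}\}\cup\Pi^{(i)}$ for the four triples $a$ whose parity is $b_i$. Then $\mathrm{val}(\cN)$ is the largest number of coordinates in which $b$ agrees with a vector $\mathbf Av$. Let $\P$ be the joint law of these choices and the transcript $\mathsf T$.

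Set $\nu:=\rho_0/250$, and suppose for contradiction that $N\le\nu mn_\nu$. The law of each observation depends on the needles of at most one unit. So the likelihood of a transcript factors over the units, and $b_1,\dots,b_m$ are independent given $\mathsf T$. Let $\mu_i:=\E[(-1)^{b_i}\mid\mathsf T]$.

The quantity $\E|\mu_i|$ is the total variation distance between the laws of $\mathsf T$ given $b_i=0$ and given $b_i=1$. Transcripts with $N_i>n_\nu$ contribute at most $\P[N_i>n_\nu]$ to it. The other transcripts are unaffected by aborting the run as in Lemma~\ref{lem:unit}. They contribute at most $2\nu$, since each of the two aborted laws is within $\nu$ of the law with no needles in unit $i$. Hence
\[
\E\sum_i|\mu_i|\le N/n_\nu+2\nu m\le3\nu m .
\]
Let $\mathcal E$ be the event that the output is in $E_*$ and $\sum_i|\mu_i|\le30\nu m$. The vector $b$ is far with probability at least $0.9$. Together with Markov's inequality, this gives $\P[\mathcal E]\ge0.9\cdot0.8-0.1>0.6$.

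Let $\mathcal L$ be the image of $\mathbf A$. Then $\mathbf 1[b\in\mathcal L]=\P[b\in\mathcal L]\sum_{w\in\mathcal L^\perp}(-1)^{w\cdot b}$. By conditional independence,
\[
\frac{\P[b\in\mathcal L\mid\mathsf T]}{\P[b\in\mathcal L]}=\sum_{w\in\mathcal L^\perp}\ \prod_{i:w_i=1}\mu_i .
\]
By Lemma~\ref{lem:code}, each non-zero $w\in\mathcal L^\perp$ has more than $\rho_0m$ ones. On $\mathcal E$, the right-hand side is therefore at least
\[
1-\sum_{j>\rho_0m}\frac{(30\nu m)^j}{j!}\ge1-\sum_{j\ge1}\Big(\frac{30e\nu}{\rho_0}\Big)^j\ge\frac12 .
\]
By Bayes' rule, $\P[\mathcal E\mid b\in\mathcal L]\ge0.3$. But $b\in\mathcal L$ implies $\mathrm{val}(\cN)=m$, so this probability is at most $\delta\le0.1$, a contradiction. Hence $N>\nu mn_\nu=\Omega(d^{k+3}/\bar\gamma^2)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Theorems~\ref{thm:stable} and~\ref{thm:lower} determine the sample complexity of the stable class. At constant confidence, they show that the powers of $d$ and $q$ in \eqref{eq:new} cannot be lowered for the class as a whole. Larger savings must come from finer properties of the distribution, such as the spread used in Corollaries~\ref{cor:d4} and~\ref{cor:max}. We do not claim that Theorem~\ref{thm:general} is optimal for each individual distribution.

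Our results concern samples only. \alg\ manipulates explicit sets of DAGs and is not computationally efficient. The upper bounds hold for all $k\ge1$ and all finite alphabets, whereas the lower bound uses $k\ge2$ and four-valued variables. For $k=1$, stability with $0<|V|<d$ is impossible, since an optimal spanning tree can be rooted outside $V$. We leave the lower bound for binary variables open.

Finally, the two lower bounds obtained from Type I use only stable distributions. The two obtained from Type II rely on the algorithm being correct on every distribution, as both ActiveBNSL and \alg\ are. It remains open whether a promise of stability can reduce the term that depends on $\gamma$.

\appendix

\section{Convergence of the entropy plug-in estimator}\label{ap:est}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Let $p$ be the law of $X_A$, which has at most $D:=M^{k+1}$ atoms. Let $\hat p$ be the empirical law of the samples $x_1,\dots,x_N$. Then
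\[
\hat h-h(A)=Y-\KL(\hat p\|p),\qquad\text{where}\quad Y:=\frac1N\sum_{j}\log\frac1{p(x_j)}-h(A).
\]
We have $\E Y=0$ and $0\le\E\,\KL(\hat p\|p)\le\E\,\chi^2(\hat p\|p)\le D/N$. This bounds the bias.

Since $\P[\log(1/p(x_j))>t]\le De^{-t}$, the summands of $Y$ are sub-exponential, with a norm bounded in terms of $D$. Bernstein's inequality gives $\P[|Y|>t]\le2e^{-cN\min(t,t^2)}$, where $c>0$ depends only on $D$.

Let $\mathrm{kl}$ denote the divergence between Bernoulli distributions. The inequality $a\log(a/b)\ge a-b$ gives $\sum_x(1-\hat p(x))\log\frac{1-\hat p(x)}{1-p(x)}\ge0$. Hence $\KL(\hat p\|p)\le\sum_x\mathrm{kl}(\hat p(x),p(x))$. By the Chernoff bound for each atom, $\P[\KL(\hat p\|p)>t]\le2De^{-Nt/D}$.

Finally, $|\hat h-h(A)|\le\log D$ always holds, so only $t\le\log D$ is relevant. Therefore $\P[|\hat h-h(A)|>t]\le(2D+2)e^{-c'Nt^2}$ for all $t>0$, where $c'>0$ depends only on $D$. So $\hat h-h(A)$ has sub-Gaussian norm $O(N^{-1/2})$. Centering preserves this order, and for a centered variable it is equivalent to the stated bound on the moment generating function \citep[Proposition~2.5.2 and Lemma~2.6.8]{V18}.
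\end{proof}

\section{Proofs of the technical lemmas in Section~\ref{sec:class}}\label{ap:layers}

For a set $S$ of nodes, let $\chi_S(x):=\prod_{i\in S}x_i$.

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Define a DAG $G_c$ as follows. Node $j\le k+1$ has parents $1,\dots,j-1$. Node $k+2$ has parents $1,\dots,k$, and node $k+3$ has parents $3,\dots,k+2$. By \citet{M95}, there is a binary distribution whose conditional independences are exactly the d-separations of $G_c$. We use this distribution.

The score of a DAG is at most minus the joint entropy, with equality exactly when the distribution is Markov with respect to it. So $G_c$ is optimal, and every d-separation of an optimal DAG $G$ holds in $G_c$. Non-adjacent nodes can be d-separated, so the skeleton of $G$ contains that of $G_c$. The graph $G_c$ has $\sum_j\min(j-1,k)$ edges, which is the maximum for in-degree $k$. The skeletons are therefore equal.

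Now consider two non-adjacent nodes with a common neighbor, and a set that d-separates them in $G$. It also d-separates them in $G_c$. In either graph, the three nodes form a v-structure exactly when this set omits the neighbor. Thus $G$ and $G_c$ are equivalent.

By the edge count, the $j$-th node in any topological order of $G$ has $\min(j-1,k)$ parents. So the first $k+1$ nodes are pairwise adjacent. Nodes $k+1$ and $k+2$ are not adjacent, so one of them is in position at least $k+2$. Since $k\ge2$, they form a v-structure with the child $k+3$. This child is thus last, and it has $k$ parents.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:parity}]
Greedily color the blocks with $D:=(k+1)(k+20)$ colors, so that blocks of the same color are disjoint. Draw a color uniformly. Independently for each block $S$ of that color, draw its bits with probabilities $2^{-k-1}(1+t_S\chi_S(x))$, where $t_S\in[0,1]$. Draw all other bits independently and uniformly.

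The marginal on a set of at most $k+1$ nodes is uniform, unless the set is a block $S$. In that case it is $2^{-k-1}(1+t_S\chi_S(x)/D)$. The gain of the owner of $S$ is a continuous function of $t_S$ alone. It equals zero at $t_S=0$, and a positive constant $w_0$ at $t_S=1$. Choose each $t_S$ to give the required weight.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mixture}]
Choose $\pi\in(0,1)$ with binary entropy at most $W/2$, and toss a coin with this bias. With probability $\pi$, set all mixture bits to $+1$. Otherwise, draw them with density $1+\theta\sum_{S\in\cN}\chi_S$ with respect to the uniform distribution. The parameter $\theta$ is fixed below. Summing out any bit of $S$ cancels $\chi_S$, which gives the second claim.

For $\cN=\emptyset$, let $g_j$ be the gain of a marked node with $j$ marked parents. Then $0=g_0\le\dots\le g_k$. The bits are independent given the coin, so $g_k\le W/2$. The difference $g_k-g_{k-1}$ is the mutual information between two bits given $k-1$ others. When these others all equal $+1$, both outcomes of the coin remain possible, and the two bits are positively correlated. So the difference is positive. Set $g:=g_k$ and $g':=g_{k-1}$.

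Let $a:=(1-\pi)2^{-k-1}$. The marginal on a needle $S$ is
\[
p_\theta(x)=\pi\,\mathbf 1[x=(1,\dots,1)]+a(1+\theta\chi_S(x)).
\]
Its owner gains $g+\varphi(\theta)$, where $\varphi(\theta):=H(p_0)-H(p_\theta)$. The function $\varphi$ is continuous and convex, $\varphi(0)=0$, and
\[
\varphi'(0)=a\sum_x\chi_S(x)\log p_0(x)=a\log(1+\pi/a)=:\omega>0 .
\]
Set $\tau_0:=\omega/2$. Since $\varphi(\theta)\ge\omega\theta$, there is $\theta\in(0,\tau/\omega]$ with $\varphi(\theta)=\tau$. It satisfies $\theta\le1/2$ and $|\cN|\theta\le1/2$, so the density above is positive. Finally, $p_\theta\ge a/2$, and so
\[
\KL(p_0\|p_\theta)\le\sum_x\frac{(a\theta)^2}{p_\theta(x)}\le2\theta^2\le\frac{2\tau^2}{\omega^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Choose the indices $s(i,l)$ independently and uniformly. If $j$ given rows sum to zero, then their $3j$ indices can be split into equal pairs. This has probability at most $(3j/m')^{3j/2}$. Since $m'\ge m/20$, the first property fails with probability at most
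\[
\sum_{1\le j\le\rho_0m}\Big(\frac{em}{j}\Big)^j\Big(\frac{60j}{m}\Big)^{3j/2}\le\sum_{j\ge1}\big(60^{3/2}e\sqrt{\rho_0}\big)^j .
\]
This is less than one for a small constant $\rho_0$.

The second property holds for any choice of the indices. By Hoeffding's inequality, a uniform $b$ agrees with a fixed vector in more than $3m/4$ coordinates with probability at most $e^{-m/8}$. There are at most $2^{m/10}$ vectors $\mathbf Av$, and $2^{m/10}e^{-m/8}\le0.1$ for large $m$.
\end{proof}

\end{document}
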